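\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bbr}{\mathbb R}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dt}{\mathrm{d}t}
\newcommand{\X}{\mathcal X}
\newcommand{\cS}{\mathcal S}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\out}{\operatorname{out}}

\title[Sparse simplex-volume interactions]{Sharp sparsity thresholds for the simplex-volume interaction model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the higher-order consensus model of Kim, Park and Shim, $N$ particles descend the sum of the squared volumes of all $n$-simplices and settle on an $(n-1)$-dimensional affine subspace. We determine how far these $\Theta(N^{n+1})$ interactions can be thinned out. Keep simplices at random, so that a particle lies in $D$ of them on average. For initial positions sampled from a compactly supported density whose $(n-1)$-th and $n$-th covariance eigenvalues differ, we prove that $D=\log N$ is a sharp threshold for all particles to reach one affine subspace. Above the threshold, they converge at an exponential rate independent of $N$, and the sparse solution stays close to the all-to-all solution for all time. For arbitrary initial data, we prove that only $O(N(\log D/D)^{1/(n-1)})$ particles end outside a common subspace, and that no network of the same size achieves a smaller order. In particular, $O(N)$ simplices suffice to align $99\%$ of the particles exactly, from every initial configuration.
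\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

A basic problem in collective dynamics is to decide how many interactions a group needs in order to behave as if everyone interacted with everyone. The simplest example is the linear consensus model on a graph with degrees $D_i$:
\[
\dot x_i=\frac{\kappa_1}{D_i}\sum_{j\sim i}(x_j-x_i),\qquad i\in[N]:=\{1,\dots,N\}.
\]
It always reaches consensus if and only if the graph is connected. On a random graph of mean degree $D$, the threshold is therefore $D=\log N$. Abdalla et al.\ \cite{ABK} proved that the Kuramoto model has the same threshold, and Jain, Mizgerd and Sawhney \cite{JMS} obtained the hitting time version. General pairwise models on random graphs of large degree are also known to follow their all-to-all counterparts on bounded time intervals \cite{DGL,OR}.

Kim, Park and Shim \cite{KPS1} introduced a higher-order consensus model by replacing the length of a segment with the volume $\Vol_n$ of an $n$-simplex in $\bbr^d$:
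\begin{equation}\label{A-1}
\dot x_i=-\frac{\kappa_n}{2N^n}\sum_{j_1,\dots,j_n=1}^N\nabla_{x_i}\Vol_n(x_i,x_{j_1},\dots,x_{j_n})^2 .
\end{equation}
We call \eqref{A-1} the \emph{complete model}. They showed that its particles \emph{align}, meaning that their limits lie on one $(n-1)$-dimensional affine subspace. In \cite{KPS2} they reduced the model to an equation for the covariance matrix, identified the limit as a principal subspace of the initial data, and found the rates of convergence. A diffusive version is studied in \cite{KPS3}, and a related problem for pairwise averaging algorithms in \cite{FN}.

The complete model involves $\Theta(N^{n+1})$ simplices. For this reason \cite{KPS1} also proposed a \emph{reduced model}. Given a family $\cS$ of $(n+1)$-subsets of $[N]$, which we call a \emph{network}, it reads
\begin{equation}\label{A-2}
\dot x_i=-\frac{\kappa_n}{2D_i}\sum_{S\in\cS:\,i\in S}\nabla_{x_i}\Vol_n(x_S)^2,\qquad D_i:=\#\{S\in\cS:i\in S\}.
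\end{equation}
Here $x_S=(x_j)_{j\in S}$, and a particle with $D_i=0$ stays at rest. The aim was to retain the behavior of \eqref{A-1} with a number of simplices linear in $N$. This leads to the question studied here.

\medskip
\begin{quote}
(Q): ``How sparse can the network be if the reduced model is to align the particles, and does it then reproduce the complete model?''
\end{quote}
\medskip

For $n\ge2$ the usual tools do not apply. The covariance equation of \cite{KPS2} does not close on a sparse network. The effective couplings in \eqref{A-2} have both signs, so there is no maximum principle. Finally, the results of \cite{ABK,JMS} are proved by excluding unwanted local minima, whereas we will see that every sparse network has stable \emph{global} minima that are not aligned.

We answer (Q) with three results. Let $\cS(N,D)$ be the random network that contains each $(n+1)$-subset independently with probability $p=D/\binom{N-1}{n}$. It has $DN/(n+1)$ simplices on average.

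The first result is a sharp threshold (Corollary \ref{C3.1}). Sample the initial positions from a compactly supported density whose $(n-1)$-th and $n$-th covariance eigenvalues differ. Then
\[
\mathbb P(\text{all $N$ particles align})\longrightarrow
\begin{cases}1&\text{if } D\ge(1+\varepsilon)\log N,\\ 0&\text{if } D\le(1-\varepsilon)\log N.\end{cases}
\]
The second is that above the threshold the reduced model reproduces the complete one (Theorem \ref{T3.1}). Every particle converges at an exponential rate independent of $N$. The root mean square distance between the two solutions is $O(D^{-1/2}+N^{-1})$ in probability, uniformly in $t\in[0,\infty)$. This theorem also covers deterministic initial data.

The third result concerns the worst initial data (Theorem \ref{T4.1}). For $2\le D\le (N/\log N)^{n-1}$, the largest possible number of particles left outside a common subspace has order
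\[
N\Big(\frac{\log D}{D}\Big)^{1/(n-1)}
\]
on $\cS(N,D)$, and it has at least this order on every network of mean degree $D$.

The first two results start from the observation that all coordinates of a solution satisfy one linear equation. This equation has a spectral gap modulo a moving $n$-dimensional invariant subspace, which gives mean square stability for all time. To control every single particle, we compare the system with the $N$ systems in which one particle is deleted. This leave-one-out device is borrowed from nonconvex statistical estimation \cite{MWCC,ZB}. The third result combines the double sampling argument of Vapnik and Chervonenkis, in the form used in \cite{HW}, with the bound of \cite{RBG} on zero patterns of polynomials.

Section \ref{sec:2} collects structural facts about the two models. Section \ref{sec:3} establishes the threshold and the approximation, Section \ref{sec:4} treats arbitrary initial data, and Section \ref{sec:5} concludes. The longer proofs are given in the appendices.

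\medskip
\noindent\textbf{Notations.} The integers $2\le n\le d$ are fixed, and $\mathcal A_d^{n-1}$ is the set of $(n-1)$-dimensional affine subspaces of $\bbr^d$. Points are row vectors, $|\cdot|$ is the Euclidean norm, and $\X=(x_i)_i$. We write $e_k$ for the $k$-th elementary symmetric polynomial, applied to the eigenvalues in the case of a matrix. ``With high probability'' (w.h.p.) means with probability tending to $1$ as $N\to\infty$.

\section{Structure of the models}\label{sec:2}

For $k\ge1$ put $\omega(x_0,\dots,x_k):=(x_1-x_0)\wedge\dots\wedge(x_k-x_0)$, so that $|\omega|=k!\,\Vol_k$. For $n+1$ points we define
\[
\Phi:=\tfrac12|\omega(x_0,\dots,x_n)|^2,\qquad \sigma_j:=(-1)^{j+1}\omega(x_0,\dots,\widehat{x_j},\dots,x_n).
\]
We rescale time so that $\kappa_n=(n!)^2$. Then $\frac{\kappa_n}{2}\Vol_n^2=\Phi$ in \eqref{A-1} and \eqref{A-2}. For $n=2$, the gradient formula below is a form of the classical cotangent formula.

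\begin{proposition}\label{P2.1}
We have $\sum_j\sigma_j=0$ and $\nabla_{x_i}\Phi=\sum_j(\sigma_i\cdot\sigma_j)x_j$. Moreover, for every $P\in\mathcal A_d^{n-1}$,
\begin{equation}\label{B-1}
|\nabla_{x_i}\Phi|\le|\sigma_i|\,|\omega|,\qquad |\omega|\le\sum_{j=0}^n|\sigma_j|\operatorname{dist}(x_j,P).
\end{equation}
\end{proposition}

\begin{proof}
Translating $x_0$ to the origin and expanding $\omega(x_1,\dots,x_n)$ gives $-\sigma_0=\sigma_1+\dots+\sigma_n$. Let $\iota_u$ be the contraction with $u\in\bbr^d$, that is, the adjoint of $u\wedge\cdot\,$. By multilinearity and $\sum_j\sigma_j=0$, the derivative of $\omega$ in $x_i$ along $u$ is $u\wedge\sigma_i$, and
\[
\iota_u\omega=\sum_j\big(u\cdot(x_j-x_*)\big)\sigma_j\qquad\text{for every }x_*\in\bbr^d .
\]
Hence $u\cdot\nabla_{x_i}\Phi=\omega\cdot(u\wedge\sigma_i)=\iota_u\omega\cdot\sigma_i$. This gives the gradient formula and the first inequality. Next take $x_*\in P$ and an orthonormal basis $u_1,\dots,u_d$ whose first $n-1$ vectors are parallel to $P$. Every basis $n$-vector contains some $u_a$ with $a\ge n$, so $|\omega|^2\le\sum_{a\ge n}|\iota_{u_a}\omega|^2$. Minkowski's inequality finishes the proof.
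\end{proof}

We write $\sigma_{S,j}$, $j\in S$, for the face vectors of $x_S$. Reordering $S$ changes them all by the same sign. By Proposition \ref{P2.1}, system \eqref{A-2} is
\begin{equation}\label{B-2}
\dot\X=-L_\X\X,\qquad (L_\X\xi)_i:=\frac1{D_i}\sum_{S\ni i}\sum_{j\in S}(\sigma_{S,i}\cdot\sigma_{S,j})\,\xi_j .
\end{equation}
The operator $L_\X$ annihilates constants, and it is self-adjoint and nonnegative for the weights $D_i$:
\begin{equation}\label{B-3}
\sum_iD_i\,\xi_i(L_\X\xi)_i=\sum_{S\in\cS}\Big|\sum_{j\in S}\xi_j\sigma_{S,j}\Big|^2,\qquad \xi\in\bbr^N.
\end{equation}

Let $V(\X):=\sum_{S\in\cS}\Phi(x_S)$. The first half of the next statement is \cite[Theorem 4.1]{KPS1}.

\begin{proposition}\label{P2.2}
Every solution to \eqref{A-2} is global and converges to a zero $\X^\infty$ of $V$. If $V(\X^*)=0$, then $\X^\infty\to\X^*$ as the initial configuration tends to $\X^*$.
\end{proposition}

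\begin{proof}
By homogeneity, $\frac{\dd}{\dt}\sum_iD_i|x_i|^2=-4nV$. So the solution is bounded and $V$ is integrable in time. As $V$ is non-increasing, it tends to $0$. Near any zero of $V$, the \L ojasiewicz inequality \cite{Lo} gives $V^{1-\vartheta}\le C|\nabla V|$ for some $\vartheta\in(0,1)$. Hence $|\dot\X|\le-C'\frac{\dd}{\dt}V^{\vartheta}$ there. A trajectory that passes close enough to this zero at time $t_0$ therefore stays near it and has remaining length at most $C'V(\X(t_0))^\vartheta$. Apply this to an accumulation point of the trajectory, and then to $\X^*$.
\end{proof}

We denote the solution to the complete model by $\tilde\X$. Both models commute with rigid motions. So we may assume that the initial configuration has mean zero and covariance matrix $\operatorname{diag}(\lambda_1^0,\dots,\lambda_d^0)$, where $\lambda^0_1\ge\dots\ge\lambda_d^0$. We split $x=(y,w)\in\bbr^{n-1}\times\bbr^{d-n+1}$ and call $P^0:=\{w=0\}$ the \emph{principal subspace}. Consider the conditions
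\begin{itemize}
\item[(A1)] $|x_i^0|\le R$ for all $i\in[N]$;
\item[(A2)] $\lambda^0_{n-1}-\lambda^0_n\ge g>0$.
\end{itemize}
The following description of $\tilde\X$ is due to \cite{KPS2}. We derive it because we need constants that are uniform over (A1) and (A2).

\begin{proposition}\label{P2.3}
Assume \textup{(A1)} and \textup{(A2)}, and put $g_*:=g(g/R^2)^d$, $s_*:=\sqrt{g_*}/R$ and $\gamma_0:=n!\,g_*^{n-1}$. Then $\tilde x_i(t)=x_i^0\operatorname{diag}(s_1(t),\dots,s_d(t))$ with $0<s_a\le1$. With $\lambda_a:=s_a^2\lambda_a^0$, we have
\[
\lambda_a(t)\ge g_*\ \text{ and }\ s_a(t)\ge s_*\quad(a\le n-1),\qquad s_a(t)\le e^{-\gamma_0t}\quad(a\ge n).
\]
\end{proposition}

\begin{proof}
For a centered configuration with covariance $\operatorname{diag}(\lambda)$, the Cauchy--Binet formula gives
\[
\frac1{N^n}\sum_{j_1,\dots,j_n}|\omega(x,x_{j_1},\dots,x_{j_n})|^2=n!\,e_n\big(\operatorname{diag}(\lambda)+x^\top x\big).
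\]
The right-hand side equals $n!\,e_n(\lambda)+n!\sum_a e_{n-1}(\lambda^{(a)})(x^a)^2$, where $x^a$ is the $a$-th coordinate and indices in parentheses mark omitted entries. So the stated form solves \eqref{A-1} when $\dot s_a=-n!\,e_{n-1}(\lambda^{(a)})s_a$ and $s_a(0)=1$. It follows that
\[
\frac{\dd}{\dt}(\lambda_a-\lambda_b)=-2\,n!\,e_{n-1}(\lambda^{(a,b)})(\lambda_a-\lambda_b),
\]
so the order of the eigenvalues is preserved. For $q:=\lambda_n/\lambda_{n-1}$ and $\hat\lambda:=\lambda^{(n-1,n)}$, the same equations give $\frac{\dd}{\dt}\log(1-q)=2\,n!\,\lambda_ne_{n-2}(\hat\lambda)$. Each monomial of $e_{n-1}(\hat\lambda)$ contains an index larger than $n$, so $e_{n-1}(\hat\lambda)\le d\,\lambda_ne_{n-2}(\hat\lambda)$. Thus $(\lambda_{n-1}-\lambda_n)(1-q)^d$ is non-decreasing, and $\lambda_{n-1}\ge g_*$. The other bounds follow from $\lambda_a^0\le R^2$ and from $e_{n-1}(\lambda^{(a)})\ge g_*^{n-1}$ for $a\ge n$.
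\end{proof}

\section{Emergent behaviors on sparse random networks}\label{sec:3}

Fix $\tau,\varepsilon>0$ and $\rho\in(0,1]$. We call an $n$-subset $J\subset[N]$ \emph{thick} if $\Vol_{n-1}(y^0_J)\ge\tau$. In this section $\cS=\cS(N,D)$, and $\X$, $\tilde\X$ solve \eqref{A-2}, \eqref{A-1} with the same deterministic initial configuration, which may depend on $N$. We assume (A1), (A2) and
\begin{itemize}
\item[(A3)] at least $\rho\binom Nn$ subsets are thick;
\item[(A4)] $D\ge(1+\varepsilon)\rho^{-1}\log N$.
\end{itemize}
Constants written $C_0$ depend only on the \emph{fixed parameters} $n,d,R,g,\tau,\rho,\varepsilon$. Constants written $C$, and the symbols $O(\cdot)$ and $o(1)$, may also depend on the number $M$ in Definition \ref{D3.1}. We take $N$ large in terms of all these quantities, and set
\[
K:=(\log N)^{1/20},\qquad \eta:=(\log K)^{-1/2},\qquad \theta:=\eta^{1/4}.
\]
For $v\in[N]$, let $\cS^v:=\{S\in\cS:v\notin S\}$. We first list the properties of the network that we use.

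\begin{lemma}\label{L3.1}
There is $b>0$, depending only on $\rho$ and $\varepsilon$, such that the following hold w.h.p.
\begin{itemize}
\item[(S1)] Every $v$ has $D_v\le8D$ and lies in at least $bD$ simplices $S$ with $S\setminus\{v\}$ thick.
\item[(S2)] For all $u_0,\dots,u_n:[N]\to[-1,1]$,
\[
\Bigg|\frac1{n!\,DN}\sum_{\substack{(j_0,\dots,j_n)\\ \{j_0,\dots,j_n\}\in\cS}}\ \prod_{l=0}^nu_l(j_l)-\prod_{l=0}^n\frac1N\sum_{j=1}^Nu_l(j)\Bigg|\le K^{-5}.
\]
\item[(S3)] If $A\subset[N]$ and $|A|\le N/K$, then at most $\eta D|A|$ simplices have two or more vertices in $A$.
\end{itemize}
Furthermore, let $B_v\subset[N]\setminus\{v\}$, $v\in[N]$, be sets of size at most $N/K$ such that $B_v$ is a function of $\cS^v$. Then w.h.p.
\begin{itemize}
\item[(S4)] for every $v$, at most $\eta D$ simplices contain $v$ and meet $B_v$.
\end{itemize}
\end{lemma}

\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

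Suppose that (S1)--(S3) hold. For $i\neq j$, let $m_{ij}$ be the number of simplices containing both $i$ and $j$. By (S3), $m_{ij}\le2\eta D$. We work either with $\cS$ on the index set $I=[N]$, or with some $\cS^v$ on $I=[N]\setminus\{v\}$. In all cases the degrees on $I$ lie in $[bD/2,8D]$, (S3) holds, and (S2) holds with error $2K^{-5}$. With the degrees of the network at hand, we put
\[
\langle\xi,\zeta\rangle:=\frac1{DN}\sum_{i\in I}D_i\,\xi_i^\top\zeta_i,\qquad \|\xi\|^2:=\operatorname{tr}\langle\xi,\xi\rangle
\]
for families of scalars or row vectors. Thus $\|\xi\|^2$ is comparable to $\frac1N\sum_i|\xi_i|^2$.

We measure the distance from alignment by least squares. For a configuration $x_i=(y_i,w_i)$, define
\[
Y_i:=(1,y_i),\qquad G:=\langle Y,Y\rangle,\qquad \beta:=G^{-1}\langle Y,w\rangle,\qquad z:=w-Y\beta,
\]
with $\beta:=0$ if $G$ is singular. The distance from $x_i$ to the subspace $\{w=(1,y)\beta\}$ is at most $|z_i|$. Let $c_{S,i}$ be the coefficient of $\sigma_{S,i}$ along the wedge product of the first $n-1$ coordinate vectors. Then $|c_{S,i}|=(n-1)!\,\Vol_{n-1}(y_{S\setminus\{i\}})$. Finally, set
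\[
a_i:=\frac1{D_i}\sum_{S\ni i}c_{S,i}^2,\qquad \tau_*:=s_*^{n-1}\tau,\qquad \gamma:=\min\Big\{\frac{\gamma_0}2,\frac{b\tau_*^2}{192}\Big\}.
\]

\begin{definition}\label{D3.1}
A curve of configurations is \emph{$M$-controlled} on $[0,T]$ if, for all $t\in[0,T]$ and $i\in I$,
\[
|x_i|\le M,\qquad |z_i|\le Me^{-\gamma t},\qquad G\succeq M^{-1}\mathrm{Id},\qquad a_i\ge2\gamma+M^{-1}.
\]
\end{definition}

A $C^1$ curve has \emph{forcing} $F=(F^y,F^w)$ if $\dot\X=-L_\X\X+F$. Put $F^Y:=(0,F^y)$ and $F^z:=F^w-F^Y\beta$. Then $\dot Y=-L_\X Y+F^Y$. As long as $G$ is invertible, differentiating $z=w-Y\beta$ and $\langle Y,z\rangle=0$ gives
\begin{equation}\label{C-1}
\dot z=-L_\X z-Y\dot\beta+F^z,\qquad G\dot\beta=-2\langle Y,L_\X z\rangle+\langle F^Y,z\rangle+\langle Y,F^z\rangle .
\end{equation}
By \eqref{B-1} and \eqref{C-1}, an $M$-controlled curve satisfies
\begin{equation}\label{C-2}
\begin{gathered}
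|\omega(x_S)|+|\nabla\Phi(x_S)|\le Ce^{-\gamma t},\qquad |\beta|\le C,\qquad |\dot\beta|\le C(e^{-\gamma t}+\|F\|),\\
|\dot x_i|+|\dot z_i|\le Ce^{-\gamma t}\quad\text{if }F=0 .
\end{gathered}
\end{equation}
The next two lemmas are deterministic. They hold for $\cS$ and for every $\cS^v$ under (S1)--(S3).

\begin{lemma}[Spectral gap]\label{L3.2}
Along an $M$-controlled curve, every $\xi\in\bbr^I$ with $\langle Y,\xi\rangle=0$ satisfies $\langle\xi,L_\X\xi\rangle\ge2\gamma\|\xi\|^2$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

\begin{lemma}[Stability for all time]\label{L3.3}
Let $\X$ and $\X'$ be any two $M$-controlled curves on $[0,T]$ with the same initial value and with forcings $0$ and $F$, respectively. Put
\[
\delta:=\sup_{t\le T}\,e^{-\gamma t}\int_0^te^{2\gamma s}\|F(s)\|\,\dd s .
\]
Then, for $t\le T$ and with $C$ independent of $T$,
\[
\|z\|\le Ce^{-2\gamma t},\qquad \|\X-\X'\|+e^{\gamma t}\|z-z'\|\le C\delta .
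\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:C}.
\end{proof}

We now regard $\tilde\X$ as a forced curve for the network $\cS$. Let $\tilde F$ be its forcing, and put
\[
\delta_N:=\int_0^\infty e^{\gamma t}\|\tilde F\|\,\dt,\qquad M_1:=\max\{R+1,\ 2,\ 2/g_*,\ 1/\gamma\}.
\]
The number $\delta$ of Lemma \ref{L3.3} for this curve is at most $\delta_N$.

\begin{lemma}\label{L3.4}
Under \textup{(S1)--(S3)}, the curve $\tilde\X$ is $M_1$-controlled on $[0,\infty)$, and
\[
\tilde G\succeq\tfrac34\min\{1,g_*\}\,\mathrm{Id},\qquad \max_i|\tilde z_i-\tilde w_i|\le C_0K^{-5}e^{-2\gamma t}.
\]
Moreover, $\mathbb E[\delta_N\mathbf 1_{\textup{(S1)}}]\le C_0(D^{-1/2}+N^{-1})$.
\end{lemma}

\begin{proof}
With equal weights, the Gram matrix of $\tilde Y$ is $\operatorname{diag}(1,\lambda_1,\dots,\lambda_{n-1})$, and $\tilde w$ is orthogonal to $\tilde Y$. Also $|\tilde w_i|\le Re^{-2\gamma t}$. Property (S2) with $u_1=\dots=u_n=1$ transfers these facts to the weights $D_i$. It gives the bound on $\tilde G$ and $|\tilde\beta|\le C_0K^{-5}e^{-2\gamma t}$. If $S\setminus\{i\}$ is thick, then $|\tilde c_{S,i}|\ge\tau_*$ at all times by Proposition \ref{P2.3}. So $\tilde a_i\ge b\tau_*^2/8\ge3\gamma$, and the first part follows.

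Next, $D_i\tilde F_i=\sum_{S\ni i}\mathbf 1_{S\in\cS}\,f_{S,i}$, where $f_{S,i}:=\dot{\tilde x}_i+\nabla_{x_i}\Phi(\tilde x_S)$ is deterministic. By \eqref{B-1} with $P=P^0$, both terms of $f_{S,i}$ have norm at most $C_0e^{-2\gamma t}$. By \eqref{A-1}, the average of $f_{S,i}$ over all $(n+1)$-sets $S\ni i$ has norm at most $C_0N^{-1}e^{-2\gamma t}$. Hence
\[
\mathbb E|D_i\tilde F_i|^2\le C_0(D+D^2N^{-2})e^{-4\gamma t}.
\]
Under (S1), $\|\tilde F\|^2\le(bD^2N)^{-1}\sum_i|D_i\tilde F_i|^2$. It remains to apply the Cauchy--Schwarz inequality and integrate in time.
\end{proof}

Lemmas \ref{L3.3} and \ref{L3.4} give information on most particles. The next lemma shows that the remaining ones cannot dominate the neighborhood of any particle. Define
\begin{equation}\label{C-3}
\phi_j(T):=\sup_{t\le T}\big(|x_j-\tilde x_j|+e^{\gamma t}|z_j-\tilde w_j|\big).
\end{equation}

\begin{lemma}[Leave-one-out estimate]\label{L3.5}
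Fix $M\ge M_1$. W.h.p., the following hold for every $T$ such that the solution $\X$ is $M$-controlled on $[0,T]$.
\begin{enumerate}
\item At most $N/K$ indices $j$ have $\phi_j(T)>\theta$.
\item For every $v$, all but at most $\eta D$ of the simplices $S\ni v$ satisfy $\phi_j(T)\le3\theta$ for all $j\in S\setminus\{v\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:D}.
\end{proof}

We can now prove the main theorem of this section.

\begin{theorem}[Alignment and approximation for all time]\label{T3.1}
Assume \textup{(A1)--(A4)}. There are $C_0,\gamma>0$, depending only on the fixed parameters, such that for every sequence $h_N\to\infty$ the following hold w.h.p.
\begin{enumerate}
\item The affine hull $P^\infty$ of $x_1^\infty,\dots,x_N^\infty$ has dimension exactly $n-1$, and
\[
\max_{i\in[N]}|x_i(t)-x_i^\infty|\le C_0e^{-\gamma t},\qquad t\ge0 .
\]
\item We have
\[
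\sup_{t\ge0}\Big(\frac1N\sum_{i=1}^N|x_i(t)-\tilde x_i(t)|^2\Big)^{1/2}\le h_N\Big(\frac1{\sqrt D}+\frac1N\Big),
\]
and $P^\infty$ is the graph over $P^0$ of an affine map whose coefficients obey the same bound.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $M\ge M_1$, and work on the event where (S1)--(S3) and the conclusions of Lemma \ref{L3.5} hold. Suppose that $\X$ is $M$-controlled on $[0,T]$. We show that it is then $M_0$-controlled on $[0,T]$, with a constant $M_0\ge M_1$ that does not depend on $M$.

We call the simplices that satisfy the bound in Lemma \ref{L3.5}(2) \emph{regular at $v$}. Any index with $\phi_j(T)\le3\theta$ satisfies
\begin{equation}\label{C-4}
|x_j|\le R+1,\qquad |z_j|\le(R+1)e^{-\gamma t}.
\end{equation}

\noindent\emph{Step 1 (non-degeneracy).} By Lemma \ref{L3.5}(1), $G=\tilde G+o(1)$. Hence $G\succeq M_1^{-1}\mathrm{Id}$. For each $v$, at least $(b-\eta)D\ge bD/2$ simplices $S$ are regular at $v$ and have $S\setminus\{v\}$ thick. Since $c_{S,v}$ does not involve $x_v$, these simplices satisfy $|c_{S,v}|\ge\tau_*-C_0\theta\ge\tau_*/2$. Therefore
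\[
a_v\ge b\tau_*^2/64\ge3\gamma\ge2\gamma+M_1^{-1}.
\]

\noindent\emph{Step 2 (motion of the subspace).} By \eqref{C-1} and Step 1,
\[
|\dot\beta|\le\frac{2M_1}{DN}\sum_{S\in\cS}\sum_{i,j\in S}|Y_i|\,|\sigma_{S,i}|\,|\sigma_{S,j}|\,|z_j| .
\]
At most $8DN/K$ simplices contain an index with $\phi_j(T)>\theta$, and for each of them the inner sum is at most $Ce^{-\gamma t}$. There are at most $8DN$ other simplices, and for them \eqref{C-4} gives the bound $C_0e^{-\gamma t}$. Since $C/K\to0$, we obtain $|\dot\beta|\le C_0e^{-\gamma t}$.

\medskip
\noindent\emph{Step 3 (a single particle).} Fix $v$. By \eqref{C-1},
\[
\dot z_v=-\Big(\frac1{D_v}\sum_{S\ni v}|\sigma_{S,v}|^2\Big)z_v-\frac1{D_v}\sum_{S\ni v}\sum_{j\in S\setminus\{v\}}(\sigma_{S,v}\cdot\sigma_{S,j})z_j-Y_v\dot\beta .
\]
The coefficient in parentheses is at least $a_v\ge3\gamma$. Suppose that $S$ is regular at $v$. Then $|\sigma_{S,v}|\le C_0$, and $|\sigma_{S,j}|\le C_0(1+|x_v|)$ because $\sigma_{S,j}$ is affine in $x_v$. The simplices that are not regular at $v$ contribute at most $C\eta e^{-\gamma t}\le e^{-\gamma t}$ to the middle term above, and also to $\dot x_v$. Using \eqref{C-4} and \eqref{B-1}, we find for almost every $t\le T$ that
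\begin{align*}
\frac{\dd}{\dt}|z_v|&\le-3\gamma|z_v|+C_0(1+|x_v|)e^{-\gamma t},\\
\frac{\dd}{\dt}|x_v|&\le C_0|z_v|+C_0(1+|x_v|)e^{-\gamma t}.
\end{align*}
With this value of $C_0$, the function $\psi:=1+|x_v|+\frac{C_0}{3\gamma}|z_v|$ satisfies
\[
\dot\psi\le C_0\Big(1+\frac{C_0}{3\gamma}\Big)e^{-\gamma t}\psi .
\]
Since $|x_v(0)|,|z_v(0)|\le M_1$, the function $\psi$ is bounded in terms of the fixed parameters. The inequality for $|z_v|$ then bounds $e^{\gamma t}|z_v|$ in the same way. Together with Step 1, this yields $M_0$.

\medskip
\noindent\emph{Step 4 (conclusion).} Take $M=2M_0$. The set of $T$ such that $\X$ is $M_0$-controlled on $[0,T]$ is closed, and it contains $0$ by Lemma \ref{L3.4}. It is also open in $[0,\infty)$, because $M_0$-control on $[0,T]$ implies $M$-control on a longer interval, to which Steps 1--3 apply. So $\X$ is $M_0$-controlled for all time.

Now \eqref{C-2} shows that $x_i$ and $\beta$ converge at rate $\gamma$. Since $z\to0$, all limits lie on $\{w=(1,y)\beta^\infty\}$. They span this subspace because $G\succeq M_0^{-1}\mathrm{Id}$. This proves (1). Lemma \ref{L3.3} gives $\sup_t\|\X-\tilde\X\|\le C_0\delta_N$. As $\tilde w\to0$, it follows that $|\beta^\infty|\le C_0\|w^\infty\|\le C_0\delta_N$. Lemma \ref{L3.4} and Markov's inequality give (2).
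\end{proof}

\begin{corollary}[Sharp threshold]\label{C3.1}
Let $\mu$ be an absolutely continuous probability measure on $\bbr^d$ with compact support, whose covariance eigenvalues satisfy $\lambda_{n-1}(\mu)>\lambda_n(\mu)$. Let $x_1^0,x_2^0,\dots$ be independent samples from $\mu$, independent of $\cS=\cS(N,D)$, and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item If $D\ge(1+\varepsilon)\log N$, then w.h.p.\ all particles align, and the conclusions of Theorem \ref{T3.1} hold.
\item If $D\le(1-\varepsilon)\log N$, then w.h.p.\ no $P\in\mathcal A_d^{n-1}$ contains all the limits.
\end{enumerate}
\end{corollary}

\begin{proof}
(1) Choose $\rho<1$ with $(1+\varepsilon)\rho\ge1+\varepsilon/2$. The projections of $n$ samples to the principal subspace of $\mu$ are almost surely affinely independent. So for some $\tau>0$ they span a volume larger than $2\tau$ with probability larger than $\rho$. Almost surely, the empirical measures converge weakly to $\mu$, and their covariance matrices and principal projections converge as well. Hence (A1)--(A3) hold for all large $N$, with parameters depending only on $\mu$ and $\varepsilon$. Apply Theorem \ref{T3.1}, with $\varepsilon/2$ in (A4), conditionally on the samples.

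(2) The expected number of indices with $D_i=0$ is $N(1-p)^{\binom{N-1}n}\ge N^{\varepsilon-o(1)}$. For two indices, the probability that both have degree zero exceeds the product of the individual probabilities by the factor $(1-p)^{-\binom{N-2}{n-1}}=1+o(1)$. By Chebyshev's inequality, w.h.p.\ at least $n+1$ particles never move. Any $n+1$ samples are almost surely affinely independent.
\end{proof}

\begin{remark}
Condition (A3) only affects the constant in front of $\log N$. Indeed, the average of the bounded quantity $\det(Y^0_{j_1},\dots,Y^0_{j_n})^2$ over $[N]^n$ equals $n!\,\lambda_1^0\cdots\lambda_{n-1}^0\ge n!\,g^{n-1}$. So (A1) and (A2) imply (A3) for some $\tau$ and $\rho$ depending only on $n,R,g$. Thus $O(N\log N)$ random simplices reproduce the complete model from any given bounded configuration with an eigenvalue gap, however far it is from being aligned.
\end{remark}

\section{Optimal reduced models for arbitrary initial data}\label{sec:4}

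We now allow the initial configuration to be arbitrary and to depend on the network. We count outliers by
\[
\out(\X):=\min_{P\in\mathcal A_d^{n-1}}\#\{i:x_i\notin P\}.
\]
Let $\mathcal B(\X)$ be the family of all $(n+1)$-sets $S\subset[N]$ with $\omega(x_S)\ne0$. A set of points lies on some $P\in\mathcal A_d^{n-1}$ exactly when its index set contains no member of $\mathcal B(\X)$. Hence $\out(\X)$ is determined by $\mathcal B(\X)$, and it cannot decrease under a small perturbation of $\X$.

The \emph{zero pattern} of polynomials $f_1,\dots,f_u$ at a point is the set of indices $l$ for which $f_l$ vanishes there. We use the following bound.

\begin{proposition}[R\'onyai, Babai and Ganapathy \cite{RBG}]\label{P4.1}
A list of $u$ real polynomials of degree at most $n$ in $m$ variables has at most $\binom{nu+m}{m}$ zero patterns.
\end{proposition}

\begin{theorem}[Optimal number of outliers]\label{T4.1}
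There are $c_n,C_n>0$, depending only on $n$, with the following properties. Let $2\le D\le(N/\log N)^{n-1}$, and put
\[
r:=N\Big(\frac{\log D}{D}\Big)^{1/(n-1)}.
\]
\begin{enumerate}
\item W.h.p., the network $\cS(N,D)$ is such that every solution to \eqref{A-2} satisfies $\out(\X^\infty)\le C_nr$.
\item If $N$ is large in terms of $n$, then for every network with at most $DN/(n+1)$ simplices there is a nonempty open set of initial configurations for which $\out(\X^\infty)\ge c_nr$.
\end{enumerate}
\end{theorem}

\begin{proof}
Considering $D\le\sqrt N$ and $D>\sqrt N$ separately, we see that $r/\log N\to\infty$ uniformly in the stated range.

\medskip
(1) Put $s:=C_nr$ with $C_n$ large. By Proposition \ref{P2.2}, it suffices to show that w.h.p.\ $\cS$ meets $\mathcal B(\X)$ for every $\X$ with $\out(\X)\ge s$. A generic linear map $\bbr^d\to\bbr^n$ preserves $\mathcal B(\X)$, so we may take $d=n$.

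Translate $\X$ so that the origin is a location carrying the largest number of particles. Let $A:=\{i:x_i\ne0\}$ and $k:=|A|$, so that $k\ge s$. We build a non-degenerate simplex one vertex at a time. There are $N$ choices for the first vertex and at least $k$ for the second. There are at least $s$ choices for each later vertex, because the earlier ones lie on a member of $\mathcal A_d^{n-1}$. As $p\ge n!\,D/N^n$, we get
\begin{equation}\label{D-1}
p\,|\mathcal B(\X)|\ge p\,\frac{Nks^{n-1}}{(n+1)!}\ge k\Lambda,\qquad \Lambda:=\frac{C_n^{n-1}}{n+1}\log D .
\end{equation}

Now fix $A$. Let $\mathcal C_A$ be the class of configurations that vanish outside $A$ and satisfy $p|\mathcal B(\X)|\ge k\Lambda$. Let $E_A$ be the event that $\cS\cap\mathcal B(\X)=\emptyset$ for some $\X\in\mathcal C_A$. Take an independent copy $\cS'$ of $\cS$, and let $E_A'$ be the event that some $\X\in\mathcal C_A$ satisfies both
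\begin{equation}\label{D-2}
\cS\cap\mathcal B(\X)=\emptyset\qquad\text{and}\qquad|\cS'\cap\mathcal B(\X)|\ge k\Lambda/2 .
\end{equation}
If $E_A$ occurs, choose a witness $\X$ from $\cS$ alone. Since $k\Lambda\ge8$, Chebyshev's inequality shows that it satisfies \eqref{D-2} with conditional probability at least $1/2$. Thus $\mathbb P(E_A)\le2\,\mathbb P(E'_A)$.

Condition on $\mathcal U:=\cS\cup\cS'$. The members of $\mathcal U$ belong to $\cS$ independently, each with probability at least $1/2$. Condition \eqref{D-2} depends on $\X$ only through the trace $\mathcal U\cap\mathcal B(\X)$, and for a given trace it has probability at most $2^{-k\Lambda/2}$. Let $u$ be the number of members of $\mathcal U$ that meet $A$. The trace is determined by the zero pattern of $u$ determinants of degree at most $n$ in $nk$ variables. By Proposition \ref{P4.1}, the number of traces is at most
\[
\binom{nu+nk}{nk}\le\Big(1+\frac1{nD}\Big)^{nu+nk}(nD)^{nk}\le e^{u/D}(1+nD)^{nk}.
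\]
The variable $u$ is binomial with mean at most $2Dk$, so $\mathbb Ee^{u/D}\le e^{4k}$. Since $k\ge s\ge N/D$, there are at most $(eD)^k$ sets $A$ of size $k$. For $C_n$ large we conclude that
\[
\sum_{|A|\ge s}\mathbb P(E_A)\le2\sum_{k\ge s}\Big(e^5D(1+nD)^n2^{-\Lambda/2}\Big)^k\le2\sum_{k\ge s}2^{-k}\longrightarrow0 .
\]

(2) Put $\alpha:=4^{-n}/n$ and $q:=(\alpha\log D/D)^{1/(n-1)}\le1/4$. Let $A$ contain each index independently with probability $q$. Call $v$ \emph{free} if $v\notin A$ and no simplex containing $v$ has $n-1$ or more vertices in $A$. This is an intersection of decreasing events, which are positively correlated by Harris' inequality. So $v$ is free with probability at least
\[
(1-q)(1-q^{n-1})^{nD_v}\ge\tfrac12\exp(-2nD_vq^{n-1}).
\]
The mean of the $D_v$ is at most $D$. By Jensen's inequality, the expected number of free indices is at least
\[
\tfrac12ND^{-2n\alpha}\ge\tfrac12ND^{-1/(2n-2)}\ge\tfrac12qN .
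\]
Also $\mathbb P(|A|<qN/2)\le e^{-qN/8}\le1/N$. Hence some outcome has $|A|\ge qN/2$ and at least $qN/2-1$ free indices.

Let $m:=\lfloor qN/(4n)\rfloor$. Choose disjoint sets $A_1,\dots,A_{n-1}\subset A$ and a set $A_n$ of free indices, all of size $m$. No simplex of the network meets all of $A_1,\dots,A_n$. Place the particles of $A_l$ at the $l$-th coordinate vector and all other particles at the origin. This configuration $\X^*$ has $V(\X^*)=0$. Every $P\in\mathcal A_d^{n-1}$ misses one of its $n+1$ locations, so $\out(\X^*)\ge m\ge c_nr$. By Proposition \ref{P2.2}, every solution starting close enough to $\X^*$ has $\out(\X^\infty)\ge m$.
\end{proof}

\begin{remark}
(1) Take $D$ to be a large constant. For every $\zeta\in(0,1/2)$ and large $N$, we obtain a network with $O_n\big(N\zeta^{-(n-1)}\log(1/\zeta)\big)$ simplices that aligns all but $\zeta N$ particles, from every initial configuration and in every dimension $d$. The dependence on both $N$ and $\zeta$ is optimal.

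\noindent(2) By Theorem \ref{T4.1}(2), no network with $O(N\log N)$ simplices aligns almost every initial configuration. This is why Theorem \ref{T3.1} fixes the configuration before the network is drawn, in contrast with the Kuramoto results of \cite{ABK,JMS}. The same applies to the networks with a bounded number of base sets in \cite{KPS1}. In particular, for $n\ge2$ and large $N$, the word ``generic'' in \cite[Corollary 4.1]{KPS1} cannot be read as ``almost every''.

\noindent(3) The configuration $\X^*$ is a colouring of the network with $n+1$ colours and no rainbow simplex. The existence of such colourings is studied in \cite{ABN,GZ}. Here we need all colour classes to be large, and the argument is a variant of the usual search for complete multipartite hypergraphs \cite{Er}.
\end{remark}

\section{Conclusion}\label{sec:5}

We have quantified how many interactions the simplex-volume model needs. For bounded sampled data with an eigenvalue gap, exact alignment on a uniformly random network sets in at $N\log N/(n+1)$ simplices. Beyond that point the reduced model follows the complete model for all time and recovers the principal subspace. For arbitrary data, we found the optimal relation between the number of simplices and the number of outliers, up to constants depending only on $n$.

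Three cases are not covered by the threshold result. These are initial laws without an eigenvalue gap or with unbounded support, the critical window $D=(1+o(1))\log N$, and networks that are not sampled uniformly.

\appendix

\section{Proof of Lemma \ref{L3.1}}\label{app:A}

We use the Chernoff bounds for a binomial variable $Z$ with mean $m$:
\[
\mathbb P(Z\ge x)\le(em/x)^x,\qquad \mathbb P(Z\le\alpha m)\le e^{-m(1-\alpha+\alpha\log\alpha)}\quad(0<\alpha<1).
\]

\noindent(S1) We have $\mathbb P(D_v\ge8D)\le(e/8)^{8D}\le N^{-2}$. The number of simplices $S\ni v$ with $S\setminus\{v\}$ thick is binomial, with mean at least $(\rho-o(1))D\ge(1+\varepsilon/2)\log N$. If $\alpha$ is small in terms of $\varepsilon$, the second Chernoff bound is $o(1/N)$. Take $b:=\alpha\rho/2$ and sum over $v$.

\medskip
\noindent(S2) The expression inside the absolute value is linear in each $u_l$, so it suffices to consider the $2^{(n+1)N}$ choices with values $\pm1$. Fix one choice. The expectation of the first term is the average of $\prod_lu_l(j_l)$ over tuples of distinct indices, which differs from the second term by $O(1/N)$. The first term is a sum of independent variables of size $O(1/(DN))$ with total variance $O(1/(DN))$. By Bernstein's inequality, it deviates from its mean by $K^{-5}/2$ with probability at most $2\exp(-cK^{-10}DN)$, where $c=c(n)>0$. Since $K^{-10}D\ge\sqrt{\log N}$, the union bound applies.

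\medskip
\noindent(S3) Let $|A|=k\le N/K$. The number of simplices with two or more vertices in $A$ is binomial with mean at most $\binom k2\frac{nD}{N-1}\le nDk/K$. It exceeds $\eta Dk$ with probability at most
\[
\big(en/(K\eta)\big)^{\eta Dk}\le N^{-3k},
\]
because $D\ge\log N$ and $\eta\log(K\eta)\to\infty$. There are at most $N^k$ sets of size $k$.

\medskip
\noindent(S4) The simplices containing $v$ are independent of $\cS^v$. Given $\cS^v$, the number of them that meet $B_v$ is binomial with mean at most $|B_v|\frac{nD}{N-1}\le2nD/K$. As above, it exceeds $\eta D$ with probability at most $N^{-3}$. \qed

\section{Proof of Lemma \ref{L3.2}}\label{app:B}

If $I=[N]\setminus\{v\}$, set $\xi_v=0$ and $x_v=0$. Normalize so that $\sum_i\xi_i^2=N$; then $\|\xi\|^2\ge b/2$. Keeping one component of the face vectors in \eqref{B-3}, we have
\[
\langle\xi,L_\X\xi\rangle\ge\frac1{DN}\sum_S\Big(\sum_{j\in S}c_{S,j}\xi_j\Big)^2\ge(2\gamma+M^{-1})\|\xi\|^2+Q(\xi),
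\]
where
\[
Q(\xi):=\frac1{DN}\sum_S\sum_{\substack{i,j\in S\\ i\ne j}}c_{S,i}c_{S,j}\xi_i\xi_j .
\]
It suffices to show that $Q(\xi)=o(1)$. We treat large and small entries separately, in the spirit of \cite{FKS}. Put $\xi'_i:=\xi_i\mathbf 1_{|\xi_i|\le K^2}$.

\medskip
\noindent\emph{Large entries.} The difference $Q(\xi)-Q(\xi')$ involves only pairs with $\max\{|\xi_i|,|\xi_j|\}>K^2$, and $|c_{S,i}|\le C$. If the smaller entry is at most $K$ in absolute value, then $|\xi_i\xi_j|\le(\xi_i^2+\xi_j^2)/K$. Since $\sum_jm_{ij}\le8nD$, such pairs contribute $O(1/K)$.

The other pairs lie in $A:=\{i:|\xi_i|>K\}$, and $|A|\le N/K^2$. By (S3), every nonempty $A'\subset A$ contains an index $i$ with $\sum_{j\in A'\setminus\{i\}}m_{ij}\le C\eta D$. Removing such indices one at a time gives an order $\prec$ on $A$ with $\sum_{j\succ i}m_{ij}\le C\eta D$ for all $i$. Therefore
\[
\sum_{i\prec j}m_{ij}|\xi_i\xi_j|\le\Big(\sum_{i\prec j}m_{ij}\xi_i^2\Big)^{1/2}\Big(\sum_{i\prec j}m_{ij}\xi_j^2\Big)^{1/2}\le C\sqrt\eta\,DN .
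\]
Thus $Q(\xi)-Q(\xi')=o(1)$.

\medskip
\noindent\emph{Small entries.} For $S=\{j_0,\dots,j_n\}$, the definition of the face vectors gives
\[
c_{S,j_0}c_{S,j_1}=-\det(Y_{j_0},Y_{j_2},\dots,Y_{j_n})\det(Y_{j_1},Y_{j_2},\dots,Y_{j_n}).
\]
Expand the determinants into monomials and apply (S2) to each. As $|\xi'_i|\le K^2$, we obtain
\begin{multline*}
Q(\xi')=-\frac{n}{N^{n+1}}\sum_{j_0,\dots,j_n=1}^N\xi'_{j_0}\xi'_{j_1}\det(Y_{j_0},Y_{j_2},\dots,Y_{j_n})\det(Y_{j_1},Y_{j_2},\dots,Y_{j_n})\\+O(K^4K^{-5}).
\end{multline*}
The determinants are linear in their first arguments, so the main term is $O(|h|^2)$, where $h:=\frac1N\sum_j\xi'_jY_j$. Using (S2) once more, and then $\langle\xi,Y\rangle=0$, we get
\[
h=\langle\xi',Y\rangle+O(K^{-3})=\langle\xi'-\xi,Y\rangle+O(K^{-3})=O(K^{-2}),
\]
since $|\xi_j-\xi_j'|\le\xi_j^2/K^2$. Hence $Q(\xi')=o(1)$. \qed

\section{Proof of Lemma \ref{L3.3}}\label{app:C}

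\noindent\emph{Positions.} Let $\Delta:=\X-\X'$. By Taylor's formula, the derivative of $\omega$ along $\Delta_S$ equals $\omega(x_S)-\omega(x'_S)+O(|\Delta_S|^2)$, both at $x_S$ and at $x'_S$. With \eqref{C-2}, this gives
\begin{align*}
\big(\nabla\Phi(x_S)-\nabla\Phi(x_S')\big)\cdot\Delta_S
&\ge|\omega(x_S)-\omega(x'_S)|^2-C\big(|\omega(x_S)|+|\omega(x_S')|\big)|\Delta_S|^2\\
&\ge-Ce^{-\gamma t}|\Delta_S|^2 .
\end{align*}
Since $\sum_S|\Delta_S|^2=DN\|\Delta\|^2$, we obtain
\[
\frac12\frac{\dd}{\dt}\|\Delta\|^2\le Ce^{-\gamma t}\|\Delta\|^2+\|F\|\,\|\Delta\| .
\]
Integration by parts and the definition of $\delta$ give $\int_0^T\|F\|\,\dt\le2\delta$. As $e^{-\gamma t}$ is integrable, Gr\"onwall's inequality yields $\|\Delta\|\le C\delta$.

\medskip
\noindent\emph{Contraction modulo affine functions.} Let $U(t)\subset\bbr^I$ be the span of the $n$ columns of $Y(t)$, and let $\Pi(t)$ be the orthogonal projection onto $U(t)^\perp$, applied column by column. Suppose that $\dot\xi=-L_\X\xi+f+u$, where the columns of $u(t)$ lie in $U(t)$. Write $\Pi\xi=\xi-Y\chi(t)$. Since $\dot Y=-L_\X Y$,
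\[
\frac{\dd}{\dt}(\Pi\xi)=-L_\X\Pi\xi+f+u-Y\dot\chi .
\]
The last two terms are orthogonal to $\Pi\xi$. Pairing with $\Pi\xi$ and using Lemma \ref{L3.2}, we get
\begin{equation}\label{Z-1}
\|\Pi\xi(t)\|\le e^{-2\gamma t}\Big(\|\xi(0)\|+\int_0^te^{2\gamma s}\|f(s)\|\,\dd s\Big).
\end{equation}
The choice $\xi=w$ and $f=u=0$ gives $\|z\|\le Ce^{-2\gamma t}$.

\medskip
\noindent\emph{Residuals.} Now take $\xi=z-z'$, so that $\xi(0)=0$. By \eqref{C-1}, its equation has the above form with
\[
u=Y(\dot\beta'-\dot\beta),\qquad f=(L_{\X'}-L_\X)z'+(Y'-Y)\dot\beta'-F^z .
\]
The coefficients of $L_\X$ are polynomials and $|z_j'|\le Me^{-\gamma t}$. Hence
\[
\big|((L_{\X'}-L_\X)z')_i\big|^2\le\frac{Ce^{-2\gamma t}}{D_i}\sum_{S\ni i}|\Delta_S|^2,
\]
so the first term of $f$ has norm at most $Ce^{-\gamma t}\|\Delta\|$. By \eqref{C-2} and $\|\Delta\|\le C\min\{1,\delta\}$, we obtain $\|f\|\le C\delta e^{-\gamma t}+C\|F\|$. Then \eqref{Z-1} gives $\|\Pi\xi\|\le C\delta e^{-\gamma t}$. Finally, $\langle Y,z\rangle=\langle Y',z'\rangle=0$ implies
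\[
\xi-\Pi\xi=YG^{-1}\langle Y,\xi\rangle=YG^{-1}\langle Y'-Y,z'\rangle ,
\]
which also has norm at most $C\delta e^{-\gamma t}$. \qed

\section{Proof of Lemma \ref{L3.5}}\label{app:D}

We first define the sets to which (S4) will be applied. Let $\X^v$ solve the reduced model for $\cS^v$ with initial data $(x_j^0)_{j\ne v}$. Define $\phi^v_j(T)$ by \eqref{C-3}, with $x_j$ and $z_j$ replaced by $x_j^v$ and by the residual $z_j^v$ computed for $\cS^v$. The sets
\[
B_v(T):=\{j\ne v:\phi_j^v(T)>2\theta\}
\]
increase with $T$. Let $B_v$ be the largest of them that has at most $N/K$ elements, or the empty set if there is none. Since $\tilde\X$ is deterministic, $B_v$ is a function of $\cS^v$.

By Lemmas \ref{L3.1} and \ref{L3.4} and Markov's inequality, w.h.p.\ (S1)--(S4) hold and $\delta_N\le K^{-5}$. The rest of the proof is deterministic. Let $\X$ be $M$-controlled on $[0,T]$.

\medskip
\noindent\emph{Proof of (1).} Put $\Delta:=\X-\tilde\X$ and $h:=e^{\gamma t}(z-\tilde w)$. Lemmas \ref{L3.3} and \ref{L3.4} give
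\[
\|\Delta\|\le CK^{-5},\qquad\|h\|\le C\min\{K^{-5},e^{-\gamma t}\}\le CK^{-5/2}e^{-\gamma t/2}.
\]
By \eqref{C-2} and the bound $|\dot{\tilde x}_j|\le C_0e^{-2\gamma t}$, we have $|\dot\Delta_j|\le Ce^{-\gamma t}$ and $|\dot h_j|\le C$. Integrating the derivatives of $|\Delta_j|^2$ and $|h_j|^2$, we find
\[
\phi_j(T)^2\le2|h_j(0)|^2+C\int_0^T\big(e^{-\gamma t}|\Delta_j|+|h_j|\big)\dt .
\]
Averaging over $j$ gives $\frac1N\sum_j\phi_j(T)^2\le CK^{-5/2}$. So at most $CK^{-5/2}\theta^{-2}N\le N/K$ indices have $\phi_j(T)>\theta$.

\medskip
\noindent\emph{Proof of (2).} Fix $v$. Let $\X'$ be the restriction of $\X$ to $[N]\setminus\{v\}$, regarded as a curve for the network $\cS^v$. Deleting the simplices at $v$ changes the weights $D_i/(DN)$ by $O(1/N)$ in total. It removes $m_{iv}\le2\eta D$ simplices at each $i\ne v$. Hence
\[
G'=G+O(1/N),\qquad a_i'\ge a_i-C\eta,\qquad |z_i'-z_i|\le CN^{-1}e^{-\gamma t}.
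\]
For the last bound we used $z'=z-Y(G')^{-1}\langle Y,z\rangle'$, where the primed product has the new weights, together with $\langle Y,z\rangle=0$. So $\X'$ is $2M$-controlled on $[0,T]$.

The forcing of $\X'$ at $i$ is the change in the average of $\nabla_{x_i}\Phi(x_S)$ when $m_{iv}$ terms are dropped. By \eqref{C-2}, $|F_i|\le Cm_{iv}D^{-1}e^{-\gamma t}$. Since $\sum_im_{iv}^2\le2\eta D\cdot8nD$, we obtain
\[
\|F\|\le C\sqrt{\eta/N}\,e^{-\gamma t}.
\]
Thus the number $\delta$ of Lemma \ref{L3.3} is at most $C\sqrt{\eta/N}$.

The curves $\X^v$ and $\X'$ agree at time $0$. Let $T'\le T$ be the largest time such that $\X^v$ is $4M$-controlled on $[0,T']$. Apply Lemma \ref{L3.3} to $\X^v$ and $\X'$ with the parameter $4M$. Since $\max_i|\xi_i|\le C\sqrt N\|\xi\|$ for every $\xi$, we get
\begin{equation}\label{Z-2}
\max_{j\ne v}\big(|x_j^v-x_j|+e^{\gamma t}|z_j^v-z_j|\big)\le C\sqrt\eta\le\theta,\qquad t\le T'.
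\end{equation}
Because $\X'$ is $2M$-controlled and $\theta\to0$, this shows that $\X^v$ is $3M$-controlled on $[0,T']$. By continuity, $T'=T$.

Now \eqref{Z-2} gives $|\phi_j^v(T)-\phi_j(T)|\le\theta$ for all $j\ne v$. Hence $B_v(T)\subset\{j:\phi_j(T)>\theta\}$. By part (1), this set has at most $N/K$ elements, so $B_v(T)\subset B_v$. Every $j\ne v$ outside $B_v$ therefore has $\phi_j(T)\le3\theta$. By (S4), at most $\eta D$ simplices containing $v$ meet $B_v$. \qed

\begin{thebibliography}{99}

\bibitem{ABK} Abdalla, P., Bandeira, A. S., Kassabov, M., Souza, V., Strogatz, S. H. and Townsend, A.: \textit{Expander graphs are globally synchronizing}. arXiv:2210.12788.

\bibitem{ABN} Arocha, J. L., Bracho, J. and Neumann-Lara, V.: \textit{On the minimum size of tight hypergraphs}. J. Graph Theory {\bf 16} (1992), 319--326.

\bibitem{DGL} Delattre, S., Giacomin, G. and Lu\c{c}on, E.: \textit{A note on dynamical models on random graphs and Fokker--Planck equations}. J. Stat. Phys. {\bf 165} (2016), 785--798.

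\bibitem{Er} Erd\H{o}s, P.: \textit{On extremal problems of graphs and generalized graphs}. Israel J. Math. {\bf 2} (1964), 183--190.

\bibitem{FKS} Friedman, J., Kahn, J. and Szemer\'edi, E.: \textit{On the second eigenvalue of random regular graphs}. Proc. 21st ACM Symposium on Theory of Computing (1989), 587--598.

\bibitem{FN} F\"ugger, M. and Nowak, T.: \textit{Asymptotic subspace consensus in dynamic networks}. arXiv:2602.19121.

\bibitem{GZ} Groot Koerkamp, R. and \v{Z}ivn\'y, S.: \textit{On rainbow-free colourings of uniform hypergraphs}. arXiv:2106.07072.

\bibitem{HW} Haussler, D. and Welzl, E.: \textit{$\varepsilon$-nets and simplex range queries}. Discrete Comput. Geom. {\bf 2} (1987), 127--151.

\bibitem{JMS} Jain, V., Mizgerd, C. and Sawhney, M.: \textit{The random graph process is globally synchronizing}. arXiv:2501.12205.

\bibitem{KPS1} Kim, D., Park, H. and Shim, W.: \textit{Higher-order interaction model from geometric measurements}. arXiv:2211.13001.

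\bibitem{KPS2} Kim, D., Park, H. and Shim, W.: \textit{Finite-dimensional reduction of a Wasserstein gradient flow and sharp decay rates}. arXiv:2606.21918.

\bibitem{KPS3} Kim, D., Park, H. and Shim, W.: \textit{Equilibrium selection and sharp convergence rates for a nonlinear Fokker--Planck equation with simplex-volume interactions}. arXiv:2609.16978.

\bibitem{Lo} \L ojasiewicz, S.: \textit{Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels}. Les \'Equations aux D\'eriv\'ees Partielles, \'Editions du CNRS, Paris (1963), 87--89.

\bibitem{MWCC} Ma, C., Wang, K., Chi, Y. and Chen, Y.: \textit{Implicit regularization in nonconvex statistical estimation: gradient descent converges linearly for phase retrieval, matrix completion, and blind deconvolution}. Found. Comput. Math. {\bf 20} (2020), 451--632.

\bibitem{OR} Oliveira, R. I. and Reis, G. H.: \textit{Interacting diffusions on random graphs with diverging average degrees: hydrodynamics and large deviations}. J. Stat. Phys. {\bf 176} (2019), 1057--1087.

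\bibitem{RBG} R\'onyai, L., Babai, L. and Ganapathy, M. K.: \textit{On the number of zero-patterns of a sequence of polynomials}. J. Amer. Math. Soc. {\bf 14} (2001), 717--735.

\bibitem{ZB} Zhong, Y. and Boumal, N.: \textit{Near-optimal bounds for phase synchronization}. SIAM J. Optim. {\bf 28} (2018), 989--1016.

\end{thebibliography}

\end{document}
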